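# Testing vs Estimation in the Huge Object Model without Invariance or a Query Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

In the Huge Object model, an algorithm draws samples from a distribution over $\{0,1\}^n$ and pays for every bit of them that it reads. Chakraborty, Fischer, Ghosh, Levi, Mishra and Sen proved that if a property is index-invariant and testable with a constant number of queries, then the distance from it can be estimated with a constant number of queries. We determine the worst-case cost of estimation when either hypothesis is relaxed, up to constant factors, at any sufficiently small fixed accuracy.

If an arbitrary property is testable with a constant number of samples and $O(q)$ non-adaptive queries, then its distance can be estimated with $O(nq)$ samples and $O(n^2q)$ queries. Both bounds are optimal for every $2\le q\le n$. In particular, constant-query testability alone gives a worst-case cost of $\Theta(n)$ samples and $\Theta(n^2)$ queries.

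If only the number of samples of the tester is bounded, the cost is $\Theta(n^2)$ samples and $\Theta(n^3)$ queries, and index-invariance does not lower it. It is attained by an explicit index-invariant property, defined by weights modulo $3$ and inner products modulo $2$.

## 1 Introduction

A distribution tester decides, from independent samples, whether an unknown distribution has a given property or is far from having it. The *Huge Object model* of Goldreich and Ron [GR23] addresses samples that are too long to be read. Each sample is an $n$-bit string that is accessed by queries, and distributions are compared by the Earth Mover distance over the normalized Hamming metric. The model therefore has two resources, samples and queries.

*Estimation*, introduced in [PRR06], is the harder task of approximating the distance from the property. A property is *index-invariant* if it is preserved by permuting the $n$ coordinates [CFGMS23]. The main theorem of [CFGLMS24] says that an index-invariant property that is testable with a constant number of queries is also estimable with a constant number of queries. We ask how much of this conclusion survives without each of the two hypotheses.

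Invariance cannot simply be deleted. As noted in [CFGLMS24], the separations between testing and tolerant testing of strings [FF06, BFLR20] carry over to distributions. However, those examples can be estimated from a constant number of samples, with $O(n)$ queries. General properties can be much harder: testing the support size may take $2^{\Omega(n)}$ samples [GR23]. It is thus natural to ask where in this range a testable property can lie.

As for the second hypothesis, one might hope that a bound on the number of *samples* is enough. A symmetric tester that reads $s$ samples in full learns only the sizes of the $2^s$ cells of their Venn diagram. These can be approximated with a number of queries that does not depend on $n$.

We settle both questions, starting with an upper bound that needs no symmetry.

**Theorem 1.1 (Informal statement of Theorem 3.1).** *If a property is testable with a constant number of samples and $q$ non-adaptive queries, then at any fixed accuracy its distance can be estimated with $O(nq)$ samples and $O(n^2q)$ queries.*

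A tester that reads its samples in full has $q=O(n)$. The resulting bounds are attained by an index-invariant property.

**Theorem 1.2 (Informal statement of Theorem 4.1).** *Consider the property that a sample has weight not divisible by $3$ with probability at most $1/10$, and two independent samples have an odd inner product with probability at most $5/12$. It is $\epsilon$-testable with $O(1/\epsilon^2)$ samples. Estimating the distance from it, to a small constant accuracy, requires $\Omega(n^2)$ samples and $\Omega(n^3)$ queries.*

Without invariance, Theorem 1.1 is tight over the whole range of $q$.

**Theorem 1.3 (Informal statement of Theorem 6.1).** *For every $2\le q\le n$ there is a property that is $\epsilon$-testable with $O(1/\epsilon^2)$ samples and $O(q/\epsilon^2)$ non-adaptive queries, and whose estimation to a small constant accuracy requires $\Omega(nq)$ samples and $\Omega(n^2q)$ queries.*

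The following table gives the worst-case cost of estimation at a small fixed accuracy.

| Tester, for each fixed $\epsilon$ | Index-invariant properties | All properties |
|---|---|---|
| $O(1)$ queries | $O(1)$ queries [CFGLMS24] | $\Theta(n)$ samples, $\Theta(n^2)$ queries |
| $O(1)$ samples | $\Theta(n^2)$ samples, $\Theta(n^3)$ queries | $\Theta(n^2)$ samples, $\Theta(n^3)$ queries |

For index-invariant properties, we also observe that *estimability* from a constant number of samples does imply estimability with a constant number of queries (Proposition 3.4). So among the four notions of testing or estimating with constantly many samples or queries, three coincide and only testability from samples is weaker.

Our results concern samples and queries only. Algorithms may be non-uniform and have two-sided error, and we do not optimize the dependence on the accuracy.

### 1.1 Technical overview

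#### 1.1.1 The estimator

The estimator outputs the distance of the empirical distribution from the property. To analyze it, we replace membership by a smooth penalty on the tester's acceptance probability. The derivative of the penalized distance is a function $x\mapsto\min_y(d_H(x,y)+g(y))$, where $g$ is a scaled average of restrictions of the tester. Each such $g$ is uniformly approximated by $O(n)$ restrictions. After derandomization, these can be listed with $O(q)$ bits each. A union bound then gives $O(nq)$ samples.

#### 1.1.2 Certificates that can be erased

In both lower bounds, each sample carries a short part that helps the tester. Erasing this part moves the distribution only slightly. What remains is a secret-shared labelled example of an unknown function. An estimator has to decide whether the labels are consistent with a hidden key or are random. The size of the key gives the number of samples, and secret sharing makes each useful sample cost $\Omega(n)$ queries.

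In the index-invariant construction no coordinate can be singled out, so the labels have to be enforced by counting. Two mutually orthogonal sets in $\mathbb F_2^n$ have sizes whose product is at most $2^n$. If all weights in the larger set are divisible by $3$, this bound drops by a factor of about $3$ in our range of parameters. That factor separates one label per example from three.

#### 1.1.3 Opening a bit with a linear-size proof

For few queries, each sample has to prove that its label agrees with a key of linear size. General-purpose probabilistically checkable proofs would lose logarithmic factors here. We construct a linear-size proof for the one statement that we need, which is that a given bit of an encoded string has a given value. It passes to smaller and smaller blocks of the string. The blocks shrink fast enough to pay for a round of gap amplification at every step.

### 1.2 Relation to prior works

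Fischer and Newman [FN07] proved that testability implies estimability for dense graphs. The loss was reduced in [GKS23] and made polynomial by Carenini and Seth [CS26]. The latter also use a distance penalized by the tester, together with restrictions of the tester. These bounds, like that of [CFGLMS24], rely on symmetry and do not depend on the size of the input.

For strings, the strongest separation that we know of is that of [BFLR20], which strengthens [FF06]. It gives a constant number of queries for testing against $\Omega(n/\log^{(\ell)}n)$ for tolerant testing, for any fixed $\ell$. Erasable proofs come from [FF06], and their combination with secret sharing from [BFLR20]. In [CFGMS23], a sample lower bound is multiplied by the cost of reading an encoded sample in order to separate adaptive from non-adaptive testers. We follow that plan as well.

The closest work to Theorem 1.1 is that of Blanc and Valiant [BV24]. They show that an $s$-sample algorithm that withstands oblivious corruptions of a distribution over $X$ also withstands adaptive corruptions, when run on a random subsample of $O(s^4\log^2|X|)$ samples. With the Hamming cost, this already gives the $O(n^2)$ upper bound in the second row of the table. Theorem 1.1 replaces one factor of $n$ by $q$. Their lower bound is linear in $\log|X|$, and Theorem 1.2 shows that the square is necessary even for constant $s$ (Remark 4.6).

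Section 3 uses Newman's derandomization [New91], Maurey's sparsification [Pis81] and an envelope argument in the style of Danskin [Dan67]. The labels in Section 4 come from the weak pseudorandom function candidate of [BIPSW18], for which we need only a statistical bound. Section 5 combines Dinur's gap amplification [Din07] with error reduction by expander codes [SS96, Spi96]. Its nested blocks are modeled on the relaxed locally correctable codes of Kumar and Mon [KM24]. The shortest constant-query proofs that we know of for general circuits have length $O(n\log n)$ [GJ26].

### 1.3 Organization of the paper

Section 2 contains definitions and four elementary lemmas. Section 3 proves the upper bounds, and Section 4 the index-invariant lower bound. Section 5 constructs the linear-size proofs, which Section 6 uses to prove Theorem 1.3.

## 2 Preliminaries

### 2.1 The testing model

We identify $\{0,1\}^n$ with $\mathbb F_2^n$, and write $|x|$ for the Hamming weight and $d_H$ for the normalized Hamming distance. The distance $d_{EM}(\mu,\nu)$ is the minimum of $\mathbb E\,d_H(x,y)$ over all couplings of $\mu$ and $\nu$. It is at most the variation distance $d_{TV}(\mu,\nu)$. A *property* $\mathcal P$ specifies, for every $n$, a non-empty compact set of distributions over $\{0,1\}^n$.

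An *$(\epsilon_1,\epsilon_2)$-tolerant tester* accepts with probability at least $2/3$ if $d_{EM}(\mu,\mathcal P)\le\epsilon_1$. It rejects with probability at least $2/3$ if $d_{EM}(\mu,\mathcal P)>\epsilon_2$. An *$\epsilon$-tester* is a $(0,\epsilon)$-tolerant tester. An *estimator with error $\epsilon$* outputs, with probability at least $2/3$, a number within $\epsilon$ of $d_{EM}(\mu,\mathcal P)$. An estimator with error below $(\epsilon_2-\epsilon_1)/2$ yields a tolerant tester, so we state the lower bounds for tolerant testers.

We assume that every sample is queried. An adaptive tester with $s$ samples and $q$ queries can be simulated with $\min\{2^q,sn\}$ non-adaptive queries.

### 2.2 Testing by dilution

**Lemma 2.1.** *Consider a constant number of procedures. Each draws one or two samples, and passes whenever one of its samples is $0^n$. Let $p_j(\nu)$ be the probability that procedure $j$ fails on $\nu$, and let $\tau_j>0$ be constants. Then the property $\{\nu:p_j(\nu)\le\tau_j\text{ for all }j\}$ is $\epsilon$-testable with $O(1/\epsilon^2)$ runs of the procedures.*

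**Proof:** Let $\nu'$ be the mixture of $\nu$, with weight $1-\epsilon$, and the point mass at $0^n$, with weight $\epsilon$. Then $p_j(\nu')\le(1-\epsilon)p_j(\nu)$. Hence, if $p_j(\nu)\le(1+\epsilon)\tau_j$ for all $j$, then $\nu$ is $\epsilon$-close to the property. It therefore suffices to estimate each $p_j$ within $\epsilon\tau_j/2$. ∎

### 2.3 Hiding families

Let $(E_z)$ be distributions over $\{0,1\}^n$, indexed by *secrets* $z$. For a distribution $\sigma$ over secrets, let $E_\sigma=\sum_z\sigma(z)E_z$. The family is *$(d,\eta)$-hiding*, for $\eta<1$, if there is a distribution $E_*$ such that
$$\Pr_{E_z}[x_I=v]\ge(1-\eta)\Pr_{E_*}[x_I=v]$$
for every secret $z$, every set $I$ of at most $d$ coordinates and every pattern $v$.

**Lemma 2.2.** *Let $(E_z)$ be $(d,\eta)$-hiding. An algorithm that takes $m$ samples from $E_\sigma$ can be simulated exactly using $m$ draws from $\sigma$. An algorithm that makes $Q$ queries can be simulated, up to variation distance $Q\eta$, using at most $Q/d$ draws from $\sigma$.*

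**Proof:** The first claim is immediate. For the second, answer the first $d$ queries to each sample according to a draw from $E_*$. At the next query to that sample, draw $z\sim\sigma$. Continue with a draw from $E_z$, conditioned on the answers given so far.

Fix the algorithm's coins and a complete transcript. In both experiments, the probability of the transcript is a product with one factor for each queried sample. By the hiding property, each real factor is at least $1-\eta$ times the simulated one. There are at most $Q$ factors. ∎

### 2.4 Characters and sparse vectors

Let $\omega=e^{2\pi i/3}$.

**Lemma 2.3.** *Let $t\in\{\pm1\}^r$. Let $\chi$ be a function $x\mapsto(-1)^{\langle x,y\rangle}$, or the indicator of an affine subspace of $\mathbb F_2^r$. Then $\left|\mathbb E_{x\in\{0,1\}^r}\,\omega^{\sum_it_ix_i}\chi(x)\right|\le2^{-r/5}$.*

**Proof:** In the first case, the expectation is a product of $r$ factors, each of modulus at most $\sqrt3/2\le2^{-1/5}$. The indicator of an affine subspace is an average of such functions, taken with signs. ∎

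A *random sparse vector* in $\mathbb F_2^k$ is the sum of eight independent uniformly random unit vectors.

**Lemma 2.4.** *Draw $m$ independent random sparse vectors in $\mathbb F_2^k$, and let $d\ge1$ satisfy $md^2\le2^{-21}k^3$. Except with probability at most $3\cdot2^{19}m/k^3\le3/4$, for every $w\le d$ the sum of any $w$ of the vectors has weight at least $w$.*

**Proof:** Fix $w$ of the vectors. Suppose that fewer than $3w$ of their $8w$ unit vectors repeat an earlier one. Then more than $2w$ coordinates are hit exactly once. The opposite event has probability at most $2^{8w}(8w/k)^{3w}$.

Put $\lambda=2^{19}m/k^3$, so that $\lambda d^2\le1/4$. There are at most $(em/w)^w$ choices of $w$ vectors. The failure probability is thus at most $\sum_{w\le d}(\lambda w^2)^w\le\lambda\sum_{w\ge1}w^24^{1-w}\le3\lambda$. ∎

## 3 The estimation algorithm

Let $\widehat\mu_m$ be the empirical distribution of $m$ samples from $\mu$.

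**Theorem 3.1.** *Let $\mathcal P$ have a non-adaptive $\epsilon$-tester with $s$ samples and $q$ queries, and let $\delta\in(0,1)$. For some $m=O(s^2qn/\delta^4)$ and every $\mu$, with probability at least $2/3$,*
$$|d_{EM}(\widehat\mu_m,\mathcal P)-d_{EM}(\mu,\mathcal P)|\le\epsilon+\delta.$$
*In particular, $\mathcal P$ has an estimator with error $\epsilon+\delta$ that takes $m$ samples and makes $mn$ queries.*

### 3.1 The penalized distance

The tester is a distribution over deterministic tests, each of which reads at most $q$ fixed bits of $(x^1,\dots,x^s)$. Draw $R=200sn$ of these tests. By Hoeffding's inequality and a union bound over the $2^{sn}$ inputs, we can fix a choice whose average $\alpha$ is everywhere within $1/12$ of the acceptance probability.

Let $F(\nu)=\mathbb E_{\nu^s}\alpha$. Then $F\ge7/12$ on $\mathcal P$, and $F\le5/12$ on distributions that are $\epsilon$-far from $\mathcal P$. Put $\psi(t)=36\max\{7/12-t,0\}^2$ and
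$$D(\mu)=\min_\nu\big(d_{EM}(\mu,\nu)+\psi(F(\nu))\big).$$
The penalty is zero on $\mathcal P$, and at least $1$ on $\epsilon$-far distributions. Hence
$$d_{EM}(\mu,\mathcal P)-\epsilon\le D(\mu)\le d_{EM}(\mu,\mathcal P).\tag{1}$$

Let $g_\nu(y)$ be the partial derivative of $\psi(F(\nu))$ with respect to $\nu(y)$, that is,
$$g_\nu(y)=\psi'(F(\nu))\sum_{i=1}^s\mathbb E_{x^j\sim\nu}\,\alpha(x^1,\dots,x^{i-1},y,x^{i+1},\dots,x^s).$$
For any function $g$, write $h_g(x)=\min_y(d_H(x,y)+g(y))$.

**Lemma 3.2.** *For all $\mu,\mu'$ we have $|D(\mu)-D(\mu')|\le\sup_\nu|\mathbb E_\mu h_{g_\nu}-\mathbb E_{\mu'}h_{g_\nu}|$.*

**Proof:** Let $\mu_t=(1-t)\mu+t\mu'$. For a stochastic matrix $K$ on $\{0,1\}^n$, set
$$J(t,K)=\sum_{x,y}\mu_t(x)K(x,y)d_H(x,y)+\psi(F(\mu_tK)).$$
The function $J$ is continuously differentiable on a compact set. So $f(t)=D(\mu_t)=\min_KJ(t,K)$ is Lipschitz.

Let $t\in(0,1)$ be a point at which $f$ is differentiable, let $K$ be optimal at $t$, and let $\nu=\mu_tK$. The function $J(\cdot,K)-f$ is non-negative and vanishes at $t$. Therefore
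$$f'(t)=\partial_tJ(t,K)=\sum_x(\mu'(x)-\mu(x))\sum_yK(x,y)\big(d_H(x,y)+g_\nu(y)\big).$$
Every $x$ that contributes to this sum has $\mu_t(x)>0$. For such an $x$, first-order optimality forces $K(x,\cdot)$ to be supported on the minimizers of $d_H(x,y)+g_\nu(y)$. Thus $f'(t)=\mathbb E_{\mu'}h_{g_\nu}-\mathbb E_\mu h_{g_\nu}$. Integrating over $t$ proves the lemma. ∎

### 3.2 Covering the derivatives

**Lemma 3.3.** *There is a set of $2^{O(s^2qn/\delta^2)}$ functions such that every $g_\nu$ is within $\delta/4$ of one of them at all points.*

**Proof:** Let $\mathcal G$ consist of the zero function and all functions obtained from one of the $R$ tests by fixing all samples but one. Such a function is determined by the test, the free sample, and the bits read from the other samples. So $|\mathcal G|\le sR2^q+1$. Since $-42\le\psi'\le0$, each $g_\nu$ is $-L$ times a convex combination of members of $\mathcal G$, where $L=42s$.

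Draw $T=\lceil16nL^2/\delta^2\rceil$ members according to this combination, and take $-L$ times their average. The probability that the error exceeds $\delta/4$ at some point is at most $2^{n+1}e^{-2n}<1$. Since $|\mathcal G|\le2^qT$, the number of multisets of $T$ members is at most
$$\binom{|\mathcal G|+T}{T}\le\big(e(2^q+1)\big)^T\le2^{(q+3)T}.\qquad∎$$

**Proof of Theorem 3.1:** Each $h_g$ is $1$-Lipschitz with respect to $d_H$, so its range lies in an interval of length $1$. Hence $|\mathbb E_\mu h_g-\mathbb E_{\widehat\mu_m}h_g|>\delta/2$ with probability at most $2e^{-m\delta^2/2}$. For a suitable $m=O(s^2qn/\delta^4)$, with probability at least $2/3$ this happens for no $g$ in the set of Lemma 3.3.

We also have $\|h_g-h_{g'}\|_\infty\le\|g-g'\|_\infty$. Lemma 3.2 then gives $|D(\mu)-D(\widehat\mu_m)|\le\delta$, and (1) completes the proof. ∎

### 3.3 From samples to queries under index-invariance

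The next observation uses the idea of learning up to a permutation from [CFGMS23].

**Proposition 3.4.** *If an index-invariant property $\mathcal P$ has an estimator with error $\epsilon$ that takes $s$ samples, then it has one with error $3\epsilon$ that makes $2^{O(s^2)}/\epsilon^2$ queries.*

**Proof:** By taking a median, raise the success probability to $0.99$ using $s'=O(s)$ samples. Let $m=100s'^2$, and run this estimator on $\widehat\mu_m$. Its samples are within variation distance $0.01$ of independent samples from $\mu$. So with probability at least $0.97$, its output is within $\epsilon$ of both $d_{EM}(\widehat\mu_m,\mathcal P)$ and $d_{EM}(\mu,\mathcal P)$. These two numbers then differ by at most $2\epsilon$.

It remains to approximate $d_{EM}(\widehat\mu_m,\mathcal P)$. View the $m$ samples as the rows of a matrix. If $n<2^{m+1}/\epsilon$, read all of it.

Otherwise, read $O(2^m/\epsilon^2)$ random columns. With probability $0.99$, this gives the distribution of the columns within variation distance $\epsilon/2$. Rounding to multiples of $1/n$ yields a matrix that, after a permutation of its columns, agrees with the true one in all but $\epsilon n$ columns. Output the distance from $\mathcal P$ of the uniform distribution over its rows. ∎

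## 4 An index-invariant property that is hard to estimate

Let $\mathcal P_{\rm mod}$ consist of the distributions $\nu$ that satisfy
$$\Pr_{x\sim\nu}\big[3\nmid|x|\big]\le\frac1{10}\qquad\text{and}\qquad\Pr_{x,y\sim\nu}\big[\langle x,y\rangle=1\big]\le\frac5{12},$$
where $x$ and $y$ are independent and the inner product is over $\mathbb F_2$.

**Theorem 4.1.** *The property $\mathcal P_{\rm mod}$ is index-invariant, and is $\epsilon$-testable with $O(1/\epsilon^2)$ samples for every $\epsilon$. For every $0<\epsilon_1<10^{-5}$ and all large enough $n$, every $(\epsilon_1,10^{-5})$-tolerant tester for it takes $\Omega(\epsilon_1^2n^2)$ samples and makes $\Omega(\epsilon_1^2n^3)$ queries.*

Index-invariance is clear, and Lemma 2.1 gives the tester. For real functions $f,g$ on $\mathbb F_2^n$, put
$$\Phi(f,g)=\sum_{x,y}f(x)g(y)(-1)^{\langle x,y\rangle}.$$
The second condition of $\mathcal P_{\rm mod}$ says that $\Phi(\nu,\nu)\ge1/6$. By Parseval's identity,
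$$|\Phi(f,f)|\le2^{n/2}\|f\|_2^2.\tag{2}$$

### 4.1 The hard distributions

Let $k=\lfloor\epsilon_1n\rfloor$, $n_0=n-k$, $a=\lfloor n/6\rfloor$ and $d=\lfloor n/100\rfloor$. Fix binary matrices $A$ and $B$ with $n_0$ columns, and with $a-k$ and $k$ rows respectively, such that:

- every non-trivial combination of the $a$ rows has weight more than $n/100$;
- every non-zero vector in $Y=\ker A$ has weight more than $n/100$.

There are at most $2^{0.09n}$ vectors of weight at most $n/100$, so random matrices satisfy both conditions with high probability. Let $Z$ be the span of all $a$ rows. Then $|Z|=2^a$ and $|Y|=2^{n-a}$.

The secrets are a symbol $\bot$ and the pairs $(u,\ell)\in\mathbb F_2^k\times\mathbb Z_3$. A draw from $E_\bot$ is $(c,0^k)$ for a uniform $c\in Z$. A draw from $E_{u,\ell}$ is $(c,0^k)$ for a uniform $c$ in
$$Y_{u,\ell}=\{c\in Y:Bc=u,\ |c|\equiv\ell\pmod 3\}.$$

**Lemma 4.2.** *We have $|Y_{u,\ell}|=(1\pm2^{-\Omega(n)})2^{n_0-a}/3$, and the family is $(d,2^{-\Omega(n)})$-hiding.*

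**Proof:** Let $E_*$ be uniform on $\mathbb F_2^{n_0}\times\{0^k\}$, and let $I\subseteq[n_0]$ have size at most $d$. Since $Z^\perp\subseteq Y$, a uniform element of $Z$ is uniform on $I$.

By the first condition on the matrices, the equations $Ac=0$, $Bc=u$ and $c_I=v$ define an affine subspace of codimension $a+|I|$. By Lemma 2.3, the average of $\omega^{|c|}$ over it has modulus at most $2^{a+d-n_0/5}=2^{-\Omega(n)}$. So each residue modulo $3$ occurs on a $(1\pm2^{-\Omega(n)})/3$ fraction of this subspace. Both claims follow. ∎

For a $k\times k$ binary matrix $G$, define $\sigma_G$ as follows. With probability $1/10$ the secret is $\bot$. Otherwise $u$ is uniform and $\ell=-|Gu|\bmod3$. Define $\sigma_{\rm no}$ in the same way, but with a uniform and independent $\ell$.

### 4.2 Closeness and farness

**Lemma 4.3.** *If $G$ is invertible and $n$ is large enough, then $E_{\sigma_G}$ is $\epsilon_1$-close to $\mathcal P_{\rm mod}$.*

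**Proof:** Let $\nu_Y$ be the distribution of $(c,GBc)$, where $u$ is uniform and $c$ is uniform in $Y_{u,-|Gu|}$. All of these strings have weight divisible by $3$. Let $\nu_Z$ be the distribution of $(A^T\lambda+B^TG^Tw,\,w)$, for uniform $\lambda\in\mathbb F_2^{a-k}$ and $w\in\mathbb F_2^k$. Its first component is uniform in $Z$, because $G$ is invertible.

Put $\nu=0.9\nu_Y+0.1\nu_Z$. Setting the last $k$ bits to zero turns $\nu$ into $E_{\sigma_G}$, so it suffices to show that $\nu\in\mathcal P_{\rm mod}$. The first condition holds by construction. The supports of $\nu_Y$ and $\nu_Z$ are orthogonal, since
$$\langle c,A^T\lambda+B^TG^Tw\rangle+\langle GBc,w\rangle=\langle Ac,\lambda\rangle=0.$$
The point masses of $\nu_Y$ are at most $4\cdot2^{a-n}$, so (2) gives $\Phi(\nu_Y,\nu_Y)=o(1)$. Hence $\Phi(\nu,\nu)\ge0.18-0.01-o(1)>1/6$. ∎

**Lemma 4.4.** *For large enough $n$, we have $d_{EM}(E_{\sigma_{\rm no}},\mathcal P_{\rm mod})>10^{-5}$.*

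**Proof:** Suppose that some $\nu\in\mathcal P_{\rm mod}$ is coupled to $E_{\sigma_{\rm no}}$ at cost at most $10^{-5}$. Except with probability $0.002$, the coupling changes fewer than $n/200$ bits. Split the part of $\nu$ that arises from such small changes into three measures:

- $f$, where the secret is not $\bot$ and the new weight is divisible by $3$;
- $e$, where the secret is not $\bot$ and the new weight is not divisible by $3$;
- $g$, where the secret is $\bot$.

Both $e$ and $g$ have mass at most $0.1$. Open balls of radius $n/200$ around the words of $Y\times\{0^k\}$ are disjoint, and the same holds for $Z\times\{0^k\}$. So, by Lemma 4.2, we have pointwise
$$f+e\le(1+o(1))2^{a-n}\qquad\text{and}\qquad g\le0.1\cdot2^{-a}.$$
In particular, $\Phi(f+e,f+e)=o(1)$ by (2). Also, $\Phi(e,g)$ and $\Phi(g,g)$ are at most $0.01$.

Let $\widehat g(x)=\sum_yg(y)(-1)^{\langle x,y\rangle}$. The indicator of $3\mid|x|$ equals $(1+\omega^{|x|}+\omega^{-|x|})/3$. Parseval's identity and Lemma 2.3 give
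$$\sum_{x:\,3\mid|x|}\widehat g(x)^2\le\frac{2^n}3\left(\|g\|_2^2+2\cdot2^{-n/5}\|g\|_1^2\right)\le(1+o(1))\frac{0.01}3\,2^{n-a}.$$
By the Cauchy–Schwarz inequality, $\Phi(f,g)\le0.1/\sqrt3+o(1)$. The discarded mass contributes at most $0.004$ to $\Phi(\nu,\nu)$. Altogether,
$$\Phi(\nu,\nu)\le\frac{0.2}{\sqrt3}+0.03+0.004+o(1)<\frac16,$$
which is a contradiction. ∎

### 4.3 Indistinguishability

**Lemma 4.5.** *Let $m\le k^2/200$, and let $G$ be uniform among all $k\times k$ binary matrices. Then $m$ draws from $\sigma_G$ are within variation distance $o(1)$ of $m$ draws from $\sigma_{\rm no}$.*

**Proof:** The occurrences of $\bot$ are distributed identically in the two cases, so we may assume that there are none. Given $\mathbf u=(u_1,\dots,u_m)$ and $t\in\{0,\pm1\}^m$, put
$$\varphi_{\mathbf u}(t)=\mathbb E_G\,\omega^{\sum_it_i|Gu_i|}.$$
By Parseval's identity on $\mathbb Z_3^m$ and the Cauchy–Schwarz inequality, it suffices to prove that $\sum_{t\ne0}\mathbb E_{\mathbf u}|\varphi_{\mathbf u}(t)|^2=o(1)$. Let $w_0$ be the largest even integer that is at most $k/2$.

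*Small supports.* Suppose that $t$ has $w\le w_0$ non-zero entries, and that the corresponding vectors $u_i$ have rank $w-j$. The rows of $G$ are independent. So $\varphi_{\mathbf u}(t)$ is the $k$-th power of
$$\mathbb E_{r\in\mathbb F_2^k}\,\omega^{\sum_it_i\langle r,u_i\rangle},$$
where the inner products are read as $0$ or $1$. Use $w-j$ independent inner products as coordinates, and split according to the values of the other $j$. Lemma 2.3 bounds this expectation by $2^{j-(w-j)/5}$ in modulus. For $j\le w/10$, this is at most $2^{-0.08w}$.

Each $u_i$ lies in the span of the earlier ones with probability at most $2^{-k/2}$. Hence $\Pr[j>w/10]\le2^{w-wk/20}$. For large $k$, we conclude that
$$\mathbb E_{\mathbf u}|\varphi_{\mathbf u}(t)|^2\le2^{-0.16wk}+2^{w-wk/20}\le2^{-wk/40}.\tag{3}$$

*Large supports.* For independent $G$ and $G'$, let $\zeta=\mathbb E_u\,\omega^{|Gu|-|G'u|}$. If $t$ has $w_+$ entries equal to $1$ and $w_-$ entries equal to $-1$, then
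$$\mathbb E_{\mathbf u}|\varphi_{\mathbf u}(t)|^2=\mathbb E_{G,G'}\,\zeta^{w_+}\bar\zeta^{\,w_-}.$$
When $w_++w_->w_0$, this is at most $\mathbb E|\zeta|^{w_0}$. The latter is the value for $w_+=w_-=w_0/2$, so by (3) it is at most $2^{-w_0k/40}$.

The whole sum is therefore at most $\sum_{w\ge1}(2m)^w2^{-wk/40}+3^m2^{-w_0k/40}=o(1)$. ∎

**Proof of Theorem 4.1:** Amplify the tolerant tester to error $0.1$. Suppose that it then takes at most $k^2/200$ samples, or makes at most $dk^2/200$ queries. By Lemmas 2.2 and 4.2, it can be simulated up to error $o(1)$ using at most $k^2/200$ secrets.

A random $G$ is invertible with probability more than $1/4$. So by Lemma 4.3, the simulation accepts $\sigma_G$ with average probability at least $0.225-o(1)$. By Lemma 4.4, it accepts $\sigma_{\rm no}$ with probability at most $0.1+o(1)$. This contradicts Lemma 4.5. ∎

**Remark 4.6.** In the setting of [BV24], take the cost function $d_H/\epsilon_1$ and a $(10^{-5}-\epsilon_1)$-tester for $\mathcal P_{\rm mod}$. Suppose that subsampling from $m$ samples makes the adaptive and oblivious adversaries $0.1$-equivalent. Accept with the largest acceptance probability that an adaptive corruption of the $m$ samples can achieve. After a constant number of repetitions, this is an $(\epsilon_1,10^{-5})$-tolerant tester. Hence $m=\Omega(n^2)=\Omega(\log^2|X|)$.

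## 5 Opening a bit with a linear-size proof

### 5.1 Constraint systems

A *system* is a list of Boolean constraints. Its variables consist of at most ten *input strings* and a *proof*. Its *size* is the number of constraints plus the number of variables. Its *width* is the largest circuit size of a constraint.

An input *$\eta$-passes* the system if some proof violates at most an $\eta$ fraction of the constraints. Two inputs are *$\eta$-close* if all corresponding strings are within normalized Hamming distance $\eta$.

To *combine* $t\le10$ systems, give them separate proofs and concatenate their lists. The lists are first repeated, so that each makes up at least a $1/(2t)$ fraction of the result. The combined size is at most a constant times the total size.

For every $r$, fix a linear code $\mathrm{nm}$ from $r$ bits to $O(r)$ bits with relative distance at least $1/10$. We call $\mathrm{nm}(z)$ the *name* of $z$. Names can be recognized, and their messages recovered, by circuits of size $\mathrm{poly}(r)$.

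The goal of this section is the following lemma.

**Lemma 5.1.** *There is an absolute constant $\delta>0$ with the following property. For every power of two $N\ge2$, there are a subspace $H\subseteq\mathbb F_2^N$ of dimension at least $N/2$, and a system $\mathsf{Open}$ of size $O(N)$ and constant width with inputs $(x,a)$, such that:*

1. *(Completeness) For all $x\in H$ and $i\in[N]$, the input $(x,\mathrm{nm}(i,x_i))$ $0$-passes.*
2. *(Binding) Suppose that $(x,a)$ and $(\hat x,\hat a)$ both $\delta$-pass, that $a$ is $\delta$-close to $\mathrm{nm}(i,0)$, and that $\hat a$ is $\delta$-close to $\mathrm{nm}(i,1)$. Then $d_H(x,\hat x)>\delta$.*

### 5.2 Amplification

We use gap amplification for assignment testers, which transforms one system at a time. It is often stated for binary constraints over a fixed alphabet. Translating between the two formats costs only constant factors, which a few extra applications absorb.

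**Lemma 5.2 ([Din07, Theorem 9.1], with the correction in [GM07]).** *There are absolute constants $C$ and $\rho_0>0$ such that the following holds. Consider a system of size $T$ with one input string, whose constraints each involve at most three bits. Let $S\neq\emptyset$ be the set of inputs that $0$-pass it. Suppose that every input $x$, with every proof, violates at least a $\rho\cdot d_H(x,S)$ fraction of the constraints. Then there is such a system of size at most $CT$, with the same set $S$, and with $\min\{2\rho,\rho_0\}$ in place of $\rho$.*

In our systems, an input that almost passes need not be close to one that passes exactly. We therefore derive a version that does not assume this.

**Lemma 5.3.** *There is an absolute constant $c$ such that the following holds. For every system $\Psi$ of size $T$ and width $w$, and every $\rho\in(0,1/2]$, there is a system $\Psi^\rho$ with the same inputs, constant width and size at most $T(w/\rho)^c$, such that:*

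1. *every input that $0$-passes $\Psi$ also $0$-passes $\Psi^\rho$;*
2. *for $\eta<1/(2c)$, every input that $\eta$-passes $\Psi^\rho$ is $c\eta$-close to one that $\rho$-passes $\Psi$.*

**Proof:** Repeat the list of constraints until its length $T'$ lies in $[T,2T]$. Form $T'$ groups of $g=\lceil4/\rho\rceil$ constraints each, so that every set of at least $\rho T'$ constraints meets more than half of the groups. Random groups fail with probability at most $2^{T'}\cdot2^{T'}e^{-2T'}<1$.

Define an auxiliary system with one input string $(X,y)$. The part $X$ has room for $\lceil T'/|x^j|\rceil$ copies of each input string $x^j$ of $\Psi$, where $|x^j|$ here denotes its length. The part $y$ has one bit for each group. The proof contains an input $\tilde x$ of $\Psi$, a proof $\pi$ for it, and values for gates. There are two kinds of constraints:

- each bit of $X$ equals the corresponding bit of $\tilde x$;
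- for each group $h$, a circuit for "$y_h=1$, or $(\tilde x,\pi)$ satisfies the whole group" is evaluated correctly, gate by gate, and outputs $1$.

This system has size $O(T'gw)$. If an assignment violates $V$ of its constraints, then changing at most $V$ input bits gives an input that $0$-passes. Indeed, correct $X$, and set $y_h=1$ for each group whose circuit has a violation. So the hypothesis of Lemma 5.2 holds with parameter $\Omega(1/(gw))$.

Apply that lemma $O(\log(gw))$ times, to reach $\rho_0$. Then substitute copies of the actual input $x$ for $X$, and zeros for $y$. The result is $\Psi^\rho$, and the first item is clear.

Suppose that $x$ $\eta$-passes $\Psi^\rho$. The substituted string has length at most $21T'$. So it is within $21\eta T'/\rho_0$ bits of a string $(X,y)$ that $0$-passes the auxiliary system, with some $\tilde x$ and $\pi$. Taking $c\ge21/\rho_0$, we get that $x$ is $c\eta$-close to $\tilde x$, and that $|y|<T'/2$. Every group with a constraint violated by $(\tilde x,\pi)$ has $y_h=1$. Hence fewer than $\rho T'$ constraints are violated. ∎

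For a relation decided by a circuit of size $w$, apply Lemma 5.3 with $\rho=1/2$ to the system with that single constraint. We call the result the *circuit system* of the relation. It has size $\mathrm{poly}(w)$, and an input that $\eta$-passes it, for small $\eta$, is $c\eta$-close to a member of the relation.

### 5.3 Proof of Lemma 5.1

We prove the following for absolute constants $K$ and $\theta_0\le2^{-21}$, by induction on $N$:

> For every $\theta\le\theta_0$ that is a power of $1/2$, there are a subspace $H_{N,\theta}$ of codimension at most $4\theta N$, and a system $\mathsf{Open}_{N,\theta}$ of constant width and size at most $N\theta^{-K}$, that satisfy both items with $\delta=\theta^3$.

Fixing $\theta$ then gives the lemma. The construction uses a power of two $B\ge\theta^{-2}$, which depends on $\theta$ and is chosen at the end. All implicit constants below are independent of $N$, $\theta$, $B$ and $K$.

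**Parity checks.** There is a matrix $A$ with $N$ columns and at most $2\theta N$ rows, each of weight at most $8/\theta$, such that
$$|Av|\ge|v|\qquad\text{whenever }|v|\le\theta^2N.\tag{4}$$
If $\theta^2N<1$, take the empty matrix. Otherwise, take as columns $N$ vectors in $\mathbb F_2^{\theta N}$ given by Lemma 2.4, and split each row into pieces of weight at most $8/\theta$. Splitting adds at most $\theta N$ rows and cannot decrease $|Av|$.

**The case $N\le B$.** Take $H_{N,\theta}=\ker A$, and the circuit system for "$Ax=0$, and $a=\mathrm{nm}(i,x_i)$ for some $i$". Its size is $B^{O(1)}$. A violation of binding would give two vectors of $\ker A$ that are $O(\theta^3)$-close and differ at coordinate $i$. This contradicts (4).

**The case $N>B$.** Divide $x$ into $B$ blocks of length $N'=N/B$. Write a position as $i=(h,i')$, where $h\in[B]$ is its block. Let $H_{N,\theta}$ consist of the vectors of $\ker A$ whose blocks all lie in $H_{N',\theta/2}$. Its codimension is at most $2\theta N+B\cdot2\theta N'=4\theta N$.

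The system $\mathsf{Link}$ has inputs $(x,a,x',a')$, and its proof includes a string $e\in\{0,1\}^B$. It combines three systems:

- the parity checks $Ax=0$;
- the constraints "if $e_h=1$ then $x_{(h,p)}=x'_p$", for all $h\in[B]$ and $p\in[N']$;
- the circuit system on $(a,a',e)$ for "there are $h,i',\beta$ such that $a=\mathrm{nm}((h,i'),\beta)$, $a'=\mathrm{nm}(i',\beta)$, and $e$ is the $h$-th unit vector".

Its size is $NB^{O(1)}$ and its width is $O(1/\theta)$. Put $\rho=(\theta/B)^4$. If an input $\rho$-passes $\mathsf{Link}$, then $e$ is exactly a unit vector, since $O(\rho)<1/B$. Consequently, for some $h,i',\beta$:
$$\begin{gathered}a\text{ and }a'\text{ are }O(\rho)\text{-close to }\mathrm{nm}((h,i'),\beta)\text{ and }\mathrm{nm}(i',\beta),\\|Ax|=O(\rho N),\qquad x'\text{ is }O(\rho B)\text{-close to block }h\text{ of }x.\end{gathered}\tag{5}$$

Let $\Psi$ combine $\mathsf{Link}^\rho$ with $\mathsf{Open}_{N',\theta/2}$ applied to $(x',a')$. Its inputs are $(x,a)$, and $(x',a')$ becomes part of its proof. Define $\mathsf{Open}_{N,\theta}=\Psi^{\theta^4}$. Completeness follows by taking $x'$ to be the block that contains position $i$.

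**Binding.** Suppose that $(x,a)$ $\theta^3$-passes $\mathsf{Open}_{N,\theta}$, and that $a$ is $\theta^3$-close to $\mathrm{nm}((h,i'),\beta)$. Apply Lemma 5.3 first to $\Psi$ and then to $\mathsf{Link}$. With (5) and the distance between names, this gives strings $\tilde x$, $x'$ and $a'$ such that:

- $(x',a')$ $O(\theta^4)$-passes $\mathsf{Open}_{N',\theta/2}$;
- $a'$ is $O(\theta^4)$-close to $\mathrm{nm}(i',\beta)$;
- $\tilde x$ is $O(\theta^3)$-close to $x$, and $|A\tilde x|=O(\rho N)$;
- $x'$ is $O(\theta^4)$-close to block $h$ of $\tilde x$.

Now take two such inputs, with the same position and opposite values of $\beta$, whose first strings are $\theta^3$-close. The two strings $\tilde x$ are $O(\theta^3)$-close, and hence $\theta^2$-close. By (4), they are in fact $O(\rho)$-close. Their $h$-th blocks are then $O(\rho B)$-close, so the two strings $x'$ are $O(\theta^4)$-close. For small $\theta_0$ we have $O(\theta^4)\le(\theta/2)^3$, which contradicts the binding of $\mathsf{Open}_{N',\theta/2}$.

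**Size.** For an absolute integer $c_1\ge2$, the size in both cases is at most
$$\theta^{-c_1}\left(N(B/\theta)^{c_1}+\frac NB(2/\theta)^K\right).$$
Set $K=2(c_1^2+2c_1)$ and $B=2^{K+1}\theta^{-c_1}$. The second term then contributes $N\theta^{-K}/2$. The first contributes $2^{c_1(K+1)}N\theta^{-K/2}$, which is at most $N\theta^{-K}/2$ when $\theta_0$ is small enough. This completes the induction. ∎

## 6 The lower bound for testers with few queries

**Theorem 6.1.** *There is an absolute constant $\epsilon_2>0$ such that the following holds. For every $0<\epsilon_1<\epsilon_2$ and every function $2\le q(n)\le n$, there is a property $\mathcal P$, depending on $\epsilon_1$ and $q$, such that:*

1. *For every $\epsilon$, it has a non-adaptive $\epsilon$-tester with $O(1/\epsilon^2)$ samples and $O(q/\epsilon^2)$ queries. It also has an adaptive one with $O(1/\epsilon^2)$ samples and $O((\log q)/\epsilon^2)$ queries.*
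2. *Every $(\epsilon_1,\epsilon_2)$-tolerant tester for it takes $\Omega(nq)$ samples and makes $\Omega(n^2q)$ queries. The implicit constants depend only on $\epsilon_1$.*

In particular, with $q=n$, a tester with $O(\log n)$ adaptive queries is already compatible with the largest possible cost of estimation.

### 6.1 Encoding and certifying a secret

Let $N$ be a large power of two, and take $H$ and $\delta$ from Lemma 5.1. Fix a set $I$ of $k=N/2$ positions on which a uniform element of $H$ is uniform. Let $b$ be the largest power of two that is at most $\min\{q,N\}$. A secret is a tuple
$$z=(u,t,i_1,\dots,i_8,\ell)\in[b]\times[b]\times I^8\times\{0,1\}.$$

For a string $a$ with the length of $\mathrm{nm}(z)$, let $\mathrm{rep}(a)\in\mathbb F_2^N$ consist of as many copies of $a$ as fit into $N/2$ bits, followed by zeros. For distinct secrets, the difference between their strings $\mathrm{rep}(\mathrm{nm}(z))$ has relative weight in $[1/40,1/2]$.

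**Lemma 6.2.** *There is a matrix $R$ with $N$ rows, each of weight at most $8$, such that the sets $V_z=\mathrm{rep}(\mathrm{nm}(z))+\operatorname{Im}R$ are at pairwise distance at least $1/80$. Moreover, for some $d=\Omega(N)$, a uniform element of $V_z$ is uniform on every $d$ positions.*

**Proof:** Take the rows to be random sparse vectors in $\mathbb F_2^{\kappa N}$, where $\kappa=2^{-13}$. By Lemma 2.4, with high probability every $\Omega(N)$ rows are linearly independent.

For a fixed $r$, the bits of $Rr$ are independent and identically distributed. So the expected distance of $Rr$ from any of the differences above is at least $1/40$. The distance is below $1/80$ with probability at most $e^{-N/3200}$. Take a union bound over the $2^{\kappa N}$ vectors $r$ and the $N^{O(1)}$ differences. ∎

The system $\mathsf{Row}$ has inputs $(v,w,p)$, where $v,w\in\mathbb F_2^N$ and $p$ has the length of $\mathrm{nm}(u,t)$. Its proof includes strings $r,a,a_1,\dots,a_8$. It combines ten systems:

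- the $N$ equations $v=\mathrm{rep}(a)+Rr$;
- the circuit system on $(a,p,a_1,\dots,a_8)$ for "there are a secret $z$ and bits $\beta_j$ with $\bigoplus_j\beta_j=\ell$ such that $a=\mathrm{nm}(z)$, $p=\mathrm{nm}(u,t)$ and $a_j=\mathrm{nm}(i_j,\beta_j)$";
- $\mathsf{Open}$ applied to $(w,a_j)$, for $j=1,\dots,8$.

It has size $O(N)$ and constant width. If $v\in V_z$, $w\in H$ and $\bigoplus_jw_{i_j}=\ell$, then $(v,w,\mathrm{nm}(u,t))$ $0$-passes it.

**Lemma 6.3.** *There is an absolute constant $\xi>0$ with the following property. Call $(v,w,p)$ faithful to $z$ if it $\xi$-passes $\mathsf{Row}$ and $v$ is $\xi$-close to $V_z$. In that case the name nearest to $p$ is $\mathrm{nm}(u,t)$. If also $(\hat v,\hat w,\hat p)$ is faithful to the secret that differs from $z$ only in $\ell$, then $d_H(w,\hat w)>\delta$.*

**Proof:** In each of the ten systems, an $O(\xi)$ fraction of the constraints is violated. So $a$, $p$ and the $a_j$ are $O(\xi)$-close to names that are consistent with some secret $z'$, and $v$ is $O(\xi)$-close to $V_{z'}$. For small $\xi$, Lemma 6.2 forces $z'=z$, which gives the first claim.

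For the second claim, the two tuples of bits $\beta_j$ have different parities. So they differ at some $j$, and the binding in Lemma 5.1 applies. ∎

### 6.2 The property

We divide the $n$ coordinates into three fields:

- the *body*, which has room for $\lfloor n/(2N)\rfloor$ copies of a string $v\in\mathbb F_2^N$;
- the *appendix*, which holds $w$, $p$, a proof $\pi$ for $\mathsf{Row}$, and a table $Y\in\{0,1\}^{[b]\times[N/b]}$;
- the *flags*, which are all the remaining coordinates.

The appendix has $O(N)$ bits. Choose $N$ as large as possible so that it has at most $\epsilon_1n$ bits. Then $N=\Theta(\epsilon_1n)$, and the body and the flags each have at least $n/3$ bits. Index the positions of $w$ by $[b]\times[N/b]$.

> **Procedure $\mathsf{Pair\text{-}Test}$**
>
> **Input:** Two independent samples $x$ and $y$.
>
> 1. Read a random flag of each sample. If either flag is $0$, **pass** and stop.
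> 2. For each sample, choose a random copy $v$ from its body and a random constraint of $\mathsf{Row}$. If $(v,w,p,\pi)$ violates it, **fail**.
> 3. Read $p^x$ and $p^y$, and decode each to a nearest name. Take $u$ from the first and $t$ from the second.
> 4. Choose $j\in[N/b]$ uniformly. If $w^x(t,j)\ne Y^y(u,j)$, **fail**. Otherwise, **pass**.

Let $\epsilon_2=\min\{\delta\xi/200,1/6\}$. The property $\mathcal P$ consists of the distributions on which $\mathsf{Pair\text{-}Test}$ fails with probability at most $\epsilon_2$. For the finitely many $n$ that are too small for the construction, it contains all distributions.

The procedure makes $O(\log b)$ adaptive queries. It can be run with $O(b)$ non-adaptive queries, by reading $w^x(\cdot,j)$ and $Y^y(\cdot,j)$ in full. Lemma 2.1 now gives the first item of Theorem 6.1.

### 6.3 Closeness and farness

A draw from $E_z$ has all flags equal to $1$, an all-zero appendix, and a body that consists of copies of one uniform $v\in V_z$. By Lemma 6.2, this family is $(d,0)$-hiding.

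Let $\sigma_{\rm no}$ be uniform over all secrets. For a *key* $M=(M_1,\dots,M_b)\in H^b$, let $\sigma_M$ choose $u,t,i_1,\dots,i_8$ uniformly and set $\ell=\bigoplus_jM_u(i_j)$.

**Lemma 6.4.** *For every key $M$, the distribution $E_{\sigma_M}$ is $\epsilon_1$-close to $\mathcal P$.*

**Proof:** Fill the appendix of a sample that has secret $z$ as follows. Take $w=M_u$, $p=\mathrm{nm}(u,t)$ and a valid proof $\pi$. Set $Y(u',j)=M_{u'}(t,j)$ for all $u'$ and $j$. This changes at most $\epsilon_1n$ bits, and afterwards $\mathsf{Pair\text{-}Test}$ never fails. ∎

**Lemma 6.5.** *We have $d_{EM}(E_{\sigma_{\rm no}},\mathcal P)>\epsilon_2$.*

**Proof:** Suppose that some $\nu\in\mathcal P$ is coupled to $E_{\sigma_{\rm no}}$ at cost at most $\epsilon_2$. Let $X$ denote a joint draw of a secret, the original sample and the modified sample. Put $\eta=7\epsilon_2$.

A random flag of the modified sample is $0$ with probability at most $3\epsilon_2$. So Steps 2–4, when run regardless of the flags, fail on $\nu$ with probability at most $\eta$. Moreover, the expected distance of a random copy in the body from the original $v$ is at most $3\epsilon_2\le\eta$.

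Call $X$ *good* if some copy $v$ makes $(v,w,p)$ faithful to its secret. By Markov's inequality, $X$ is good except with probability $2\eta/\xi$.

Let $X'$ be an independent draw. Let $u$ be the entry in the secret of $X$, and $t'$ the entry in the secret of $X'$. When both draws are good, Step 3 recovers $u$ and $t'$ by Lemma 6.3. Therefore
$$\Pr\big[w^X(t',j)\ne Y^{X'}(u,j)\big]\le\eta+4\eta/\xi\le5\eta/\xi.\tag{6}$$

Now draw $\hat X$ conditioned on its secret being that of $X$ with $\ell$ flipped, independently of $X'$ and $j$. Since $\sigma_{\rm no}$ is uniform, $\hat X$ has the same distribution as $X$. So (6) also holds for $\hat X$, with the same $u$.

The position $(t',j)$ is uniform and independent of $(X,\hat X)$. Hence
$$\mathbb E\,d_H(w^X,w^{\hat X})\le10\eta/\xi<\delta/2.$$
On the other hand, $X$ and $\hat X$ are both good with probability at least $1-4\eta/\xi\ge1/2$. In that case $d_H(w^X,w^{\hat X})>\delta$ by Lemma 6.3. This is a contradiction. ∎

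### 6.4 Proof of Theorem 6.1

It remains to prove the second item. Let $M$ be a uniform key, and draw $m\le2^{-8}kb$ secrets from $\sigma_M$. By the Chernoff bound, with probability $1-o(1)$ each value of $u$ occurs at most $2^{-7}k$ times.

For a fixed $u$, each label is the inner product of $M_u|_I$ with a random sparse vector in $\mathbb F_2^I$. By Lemma 2.4, these sparse vectors are linearly independent except with probability $O(k^{-2})$. Since $b\le2k$, with probability $1-o(1)$ this holds for all $u$ at once. The labels are then uniform and independent. So the $m$ secrets are within variation distance $o(1)$ of $m$ draws from $\sigma_{\rm no}$.

By Lemmas 6.4 and 6.5, an $(\epsilon_1,\epsilon_2)$-tolerant tester distinguishes $E_{\sigma_M}$ from $E_{\sigma_{\rm no}}$ with advantage at least $1/3$. By Lemma 2.2, it must therefore take more than $2^{-8}kb$ samples and make more than $2^{-8}dkb$ queries. For fixed $\epsilon_1$ we have $k,d=\Omega(n)$ and $b=\Omega(q)$, which gives both bounds. ∎
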